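\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tilO}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\mathrm{DynReg}_T^{(c)}}
\newcommand{\Vin}{V_{\rm in}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\range}{\mathrm{range}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{The Drift Pays for Every Round:\\
A Short Proof of the Moving-Subspace Regret Bound}
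\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a piecewise low-rank bandit, the reward parameter follows a noisy linear
recursion inside an $r$-dimensional subspace that is occasionally replaced.
\citet{kh} bound the costed dynamic regret of their algorithm SPSC by
$\tilO(r\sqrt T)+\tilO(T^{2/3})+O(W\Vin)$, where $W$ is a window length and
$\Vin$ is the variation of the parameter within segments. Their argument
combines matrix concentration, eigenspace perturbation and optimism in a
changing basis. \textbf{(i) A short proof.} We derive the theorem from one
scalar Chernoff bound, under fewer hypotheses. The innovations of the model
make $\Vin$ linear in $T$, so the bound holds for every exploitation rule.
\textbf{(ii) The drift constant.} Our constant depends on the innovation
variance, as the original conventions permit. We show that the theorem is
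false without this dependence. \textbf{(iii) What is specific to SPSC.} We
also give a short proof of the accompanying identification theorem, and a
corrected regret bound whose drift coefficient is free of the innovation
variance.
\end{abstract}

%% ============================================================
\section{Introduction}
\label{sec:intro}

Preferences in a recommender system and responses to a treatment often depend
on a few latent factors, and both the factors and their weights change with
time. \citet{kh} model this by a linear bandit with parameter
$\theta_t=B_k^\star w_t$. The factor $B_k^\star\in\R^{d\times r}$ is fixed on
each of $K$ segments, and the state $w_t$ is driven by innovations whose
covariance is at least $\lmin I_r$. Their algorithm, SPSC, spends some rounds
on random probes to learn the subspace and runs a windowed UCB rule in the
learned coordinates. Their main result, Theorem~4.1, states that for fixed
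$K$, with high probability,
\begin{equation}
\Reg\le\tilO(r\sqrt T)+\tilO(T^{2/3})+O(W\Vin).
\label{eq:main}
\end{equation}

\paragraph{Where the existing proof stands.}
The only proof we know is the original one. It follows the algorithm through
twelve auxiliary statements, uses matrix Freedman, Davis--Kahan and
self-normalized concentration, and assumes a potential inequality for the
changing basis. It also has gaps in its treatment of the window
(Appendix~\ref{app:comparison}).

\paragraph{This work.}
We bound the right side of \eqref{eq:main} from below. The hypothesis
$\lmin>0$, introduced to make the subspace visible to probes, also makes the
parameter move a fixed expected distance in every round. The regret of a round
is bounded, so it can be charged to that movement.

\paragraph{Contributions.}
\textbf{(i) A short proof (Theorem~\ref{thm:regret}).} We prove
\eqref{eq:main}, and its detailed form for general $K$, for every window $W$.
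The complete argument is Appendices~\ref{app:drift}--\ref{app:main}. It needs
only the inequalities of H\"older and Markov. It also shows that
\eqref{eq:main} does not distinguish SPSC from any other exploitation rule.
\textbf{(ii) The drift constant (Proposition~\ref{prop:lower}).} Unnamed
constants in \citet[App.~C.1]{kh} may depend on $\lmin$ and on the state
radius $S_w$, and we keep this convention. It cannot be dropped: for fixed
$W$, the smallest valid coefficient of $\Vin$ for SPSC is unbounded as
$\lmin\to0$.
\textbf{(iii) What is specific to SPSC (Theorem~\ref{thm:id},
Proposition~\ref{prop:spsc}).} We reprove the identification theorem
\citep[Thm.~2.2]{kh} without matrix concentration, truncation or burn-in, and
state the regret bound that an analysis of the UCB rule does give. Neither
result is used in (i).

\paragraph{Related work.}
The closest idea is due to \citet{chen}. They point out that autoregressive
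rewards change by an amount linear in $T$, and they give a steady-state regret
bound valid for all algorithms in their multi-armed model. \citet{besbes} show
that a linear variation budget entails linear minimax regret. What we add is
that a high-probability form of this observation proves \eqref{eq:main}, with
constants that cannot be made uniform. Our Chernoff estimate is the usual one
for nonnegative variables \citep{maurer}. The probe estimator is a version of
the moment estimator of \citet{tripuraneni}. Proposition~\ref{prop:spsc} uses
the sliding-window analysis of \citet{cheung} and \citet{russac}, with the
correction of \citet{zhao}.

%% ============================================================
\section{Setting and identification from probes}
\label{sec:setting}

\paragraph{Model.}
We use the model of \citet{kh}, with $1\le r<d$. The rounds $1,\dots,T$ are
divided into intervals $\cI_1,\dots,\cI_K$ of lengths $\ell_k$. For
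$t\in\cI_k$,
\[
y_t=x_t^\top\theta_t+\varepsilon_t,\qquad
\theta_t=B_k^\star w_t,\qquad
w_t=A_kw_{t-1}+\eta_{t-1},
\]
where $B_k^\star$ has orthonormal columns and $A_k$ is stable. Let $\cH_t$
record the states, actions and rewards through round $t$. Given $\cH_{t-1}$,
the innovation $\eta_{t-1}$ has mean zero and covariance
$\Sigma_{\eta,k}\succeq\lmin I_r$, with $\lmin>0$. This is the parameter
$\lmin$ of \citet[Lem.~C.1]{kh}. Given $\cH_{t-1}$ and $x_t$, the noise is
centered and $\sigma_\varepsilon$-sub-Gaussian, with variance
$\sigma_\varepsilon^2$.

On a prescribed set $\cT_k\subseteq\cI_k$ of $m_k$ rounds, the learner pays
$c\ge0$ and plays a probe $x_t=u_t$. The probe is uniform on the sphere of
radius $\sqrt d$ and independent of $(\cH_{t-1},\theta_t)$. On the other
rounds the learner exploits, choosing $x_t$ from a set $\cA_t$ of vectors of
norm at most $R_\cA$. Define
\[
\Reg:=\sum_{t=1}^T\Bigl(\max_{x\in\cA_t}x^\top\theta_t-x_t^\top\theta_t\Bigr)
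+c\sum_km_k,\qquad
\Vin:=\sum_k\sum_{t-1,t\in\cI_k}\|\theta_t-\theta_{t-1}\|.
\]

\paragraph{State radius and constants.}
Fix $\delta\in(0,1)$ and let $\xi_t$ be the first coordinate of $\eta_{t-1}$.
The original model allows bounded or sub-Gaussian states. In both cases
\begin{equation}
\Pr\Bigl(\max_{t\le T}\|w_t\|>S_w\Bigr)\le\frac\delta2,\qquad
\E[\xi_t^4\mid\cH_{t-1}]\le\nu^4\quad\text{for some }\nu\le2S_w.
\label{eq:moments}
\end{equation}
Indeed, if $\|w_t\|\le S_w$ almost surely, then
$\eta_{t-1}=w_t-\E[w_t\mid\cH_{t-1}]$ has norm at most $2S_w$. If states and
innovations are $\sigma_w$-sub-Gaussian, then $S_w\ge\sigma_w$ is the
union-bound radius, of order $\sigma_w\sqrt{r+\log(2T/\delta)}$, and
$\nu=2\sigma_w$ works. As in the original paper, $O(\cdot)$ may hide
dependence on $S_w,\lmin,R_\cA,\sigma_\varepsilon$ and the probe radius and
cost, and $\tilO(\cdot)$ also hides logarithms of $T,d,1/\delta$.

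\paragraph{Subspace estimator.}
Given a variance estimate $\widehat\sigma^2$, put
\[
s_t:=y_t^2-\widehat\sigma^2,\qquad
J(u):=\tfrac{d+2}{2d}uu^\top-\tfrac12I_d,\qquad
G_t:=s_tJ(u_t),\qquad
\widehat M_k:=\frac1{m_k}\sum_{t\in\cT_k}G_t.
\]
Here $G_t$ is the lifted sample of \citet{kh}, written out. Its target is
$\widetilde M_t:=\E[\theta_t\theta_t^\top\mid\cH_{t-1}]$. Let $\widehat P_k$
project onto the top $r$ eigenvectors of $\widehat M_k$, and let
$P_k^\star:=B_k^\star B_k^{\star\top}$. The three probe conditions are:
(i)~the variance is known, $\widehat\sigma^2=\sigma_\varepsilon^2$;
(ii)~the coupling $g_t:=\E[\varepsilon_t\theta_t\mid\cH_{t-1},u_t]$ is bounded
and does not depend on $u_t$;
(iii)~the probes have full-dimensional support, as sphere probes do.

\begin{remark}[The coupling condition]
The original statement of (ii) mentions only boundedness, but its proof takes
$g_t$ outside an expectation over $u_t$. We make that requirement explicit.
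The second example in Appendix~\ref{app:id} shows that boundedness alone does
not suffice. Theorem~\ref{thm:regret} uses none of (i)--(iii).
\end{remark}

\begin{theorem}[Identification]
\label{thm:id}
Let $q:=2+\log(1/\delta)$ and $R_X:=d\max_{t\in\cT_k}\|s_t\|_{L^q}$.
\begin{enumerate}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{Identifiability.} For sphere probes under (i) and (ii),
$\E[G_t\mid\cH_{t-1}]=\widetilde M_t$, and with probability at least
$1-\delta$,
\[
\|\widehat P_k-P_k^\star\|_\op\le\frac{14R_X}{\lmin}
\sqrt{\frac{\log(d/\delta)}{m_k}}.
\]
\item \textbf{Necessity.} If any one of (i)--(iii) is removed and the other
two are kept, different second moments can produce the same law of probe
observations. For (ii) and (iii) this happens within the rank-$r$ model, with
different subspaces. For (i) it happens among second moments of unrestricted
rank; in the rank-$r$ model, the $d-r$ smallest eigenvalues of
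$\E[G_t\mid\cH_{t-1}]$ determine $\sigma_\varepsilon^2$.
\end{enumerate}
Proof in Appendix~\ref{app:id}.
\end{theorem}

Since $|y_t|\le\sqrt d\,\|w_t\|+|\varepsilon_t|$ on probe rounds, $R_X$ is at
most an absolute constant times $d^2S_w^2+d\sigma_\varepsilon^2q$ under (i).
Part~1 therefore recovers the original constant up to an absolute factor.

%% ============================================================
\section{Algorithm}
\label{sec:algorithm}

SPSC \citep[Alg.~1]{kh} is given the segment boundaries, a window $W\ge1$ and
a ridge parameter $\lambda>0$. It keeps an orthonormal basis
$U\in\R^{d\times r}$.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{Probe rounds.} It replaces $U$ by the top $r$ eigenvectors of
the average of the $G_t$ collected so far in the segment.
\item \textbf{Exploitation rounds.} Let $\cW_t$ be the set of exploitation
rounds of the current segment in $[t-W,t)$. Let $X$ have rows $x_s^\top$ and
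$Y$ have entries $y_s$, for $s\in\cW_t$. With
$\widetilde V_t:=\lambda I_r+U^\top X^\top XU$, it plays a maximizer over
$\cA_t$ of $F_t(x)+\gamma_t\|x\|$, where
\begin{equation}
F_t(x):=x^\top U\widetilde V_t^{-1}U^\top X^\top Y
+\beta\,\|U^\top x\|_{\widetilde V_t^{-1}}.
\label{eq:index}
\end{equation}
\end{itemize}
The probe budget is $m_k=\min\{\ell_k,\lceil c_0\ell_k^{2/3}\rceil\}$. The
original tuning is $c_0=(B/2A)^{2/3}$, where, for a constant $C$,
\[
A:=(R_\cA+\sqrt d)S_w+c,\qquad
B:=CR_\cA S_w\kappa\sqrt{\log(2KdT/\delta)},\qquad
\kappa:=1+R_\cA\sqrt{W/\lambda}.
\]
Theorem~\ref{thm:regret} and Proposition~\ref{prop:lower} hold for all values
of $\beta$ and $\gamma_t$.

%% ============================================================
\section{Regret guarantees}
\label{sec:theory}

\begin{theorem}[Costed dynamic regret]
\label{thm:regret}
Put $W_0:=8S_w\nu^2/\lmin^{3/2}$ and $q_0:=8\nu^4/\lmin^2$. In the model of
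\S\ref{sec:setting}, for every probe schedule and every exploitation rule,
with probability at least $1-\delta$,
\begin{equation}
\Reg\le A\sum_km_k+R_\cA W_0\Vin+2R_\cA S_w\bigl(K+q_0\log(2/\delta)\bigr).
\label{eq:explicit}
\end{equation}
In particular, for every $W\ge1$, SPSC with $c_0=(B/2A)^{2/3}$ satisfies
\begin{equation}
\begin{split}
\Reg\le{}&\tilO(r\sqrt{KT})+\tilO(A^{1/3}B^{2/3}K^{1/3}T^{2/3})\\
&+O(R_\cA W\Vin)+\tilO(K^{2/3}T^{1/3}/\lmin^2).
\end{split}
\label{eq:full}
\end{equation}
For fixed $K$, \eqref{eq:main} holds with this $c_0$ or any constant $c_0>0$.
The constant in the drift term of \eqref{eq:full} is at most
$32S_w^3/\lmin^{3/2}$, and is at most $1$ when $W\ge W_0$. Proof in
Appendices~\ref{app:drift}--\ref{app:main}.
\end{theorem}

Bounds \eqref{eq:main} and \eqref{eq:full} are the two conclusions of
\citet[Thm.~4.1]{kh}. That theorem also assumes a projected potential
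inequality, a balanced probe schedule and exact centering. None of these is
needed, and neither is the term $\tilO(r\sqrt{KT})$.

\paragraph{Proof sketch.}
The first coordinate of $w_t-w_{t-1}$ is a predictable number plus $\xi_t$.
When the two have the same sign, the step has length at least $|\xi_t|$.
Because $\xi_t$ is centered, either sign carries half of $\E|\xi_t|$. A
Chernoff bound then shows that $\Vin$ is at least a constant times $T-K$, up
to a logarithmic term. Substituting into the trivial bound
$\Reg\le A\sum_km_k+2R_\cA S_wT$ gives \eqref{eq:explicit}.

\paragraph{Scope of the bound.}
One might expect that analyzing the UCB rule would give \eqref{eq:full} with
an absolute constant in the drift term. That statement is false. Write $\Phi$
for the standard normal distribution function.

\begin{proposition}[The drift constant is not uniform]
\label{prop:lower}
Fix $W,\lambda,c$ and $p\in(0,1/2)$. There are two instances with $d=2$,
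$r=K=1$ and $R_\cA=S_w=\sigma_\varepsilon=1$ that satisfy all hypotheses of
\citet[Thm.~4.1]{kh} and have the following property. Suppose that SPSC, with
$\delta=1/T$ and ties broken by a fair coin, satisfies
$\Reg\le o(T)+C_\star\Vin$ with probability at least $1-\delta$ as
$T\to\infty$, for some $C_\star\ge0$. Then:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=2pt]
\item in the first instance, which has i.i.d.\ innovations and $\lmin=p^2$, we
have $C_\star\ge\Phi(-\sqrt W)/\sqrt{6p}$;
\item in the second, which has $\lmin=4p(1-p)$ and $W_0=16/\lmin$, we have
$C_\star\ge\Phi(-\sqrt W)\,W_0/8$.
\end{enumerate}
Proof in Appendix~\ref{app:lower}.
\end{proposition}

For fixed $W$, the coefficient in \eqref{eq:explicit} thus has the right order
on the second family, even for SPSC. A coefficient free of $\lmin$ becomes
possible once the bound includes the estimation error of a finite window. Call
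a schedule \emph{balanced} if every run of exploitation rounds in $\cI_k$ has
length at most $a_0\lceil\ell_k/m_k\rceil$, for an absolute constant $a_0$.
Put
\[
L_j:=\log\Bigl(1+\frac{WR_\cA^2}{\lambda j}\Bigr),\qquad
\beta_j:=\sigma_\varepsilon\sqrt{jL_j+2\log(8T/\delta)}+\sqrt\lambda\,S_w.
\]

\begin{proposition}[A bound specific to SPSC]
\label{prop:spsc}
Assume (i)--(iii) and treat $\lambda$ as a constant. With a balanced schedule,
$\beta=\beta_r$ and any $\gamma_t\ge0$, SPSC satisfies, with probability at
least $1-\delta$,
\[
\Reg\le\tilO\Bigl(r\sqrt{KT}+\frac{rT}{\sqrt W}\Bigr)
+\sum_k\Bigl[Am_k+\tilO\Bigl(\frac{\kappa\ell_k}{\sqrt{m_k}}\Bigr)\Bigr]
+2\kappa R_\cA W\Vin+R_\cA\sum_t\gamma_t.
\]
The constant hidden in the first term depends on neither $d$ nor $\lmin$.
Proof in Appendix~\ref{app:spsc}.
\end{proposition}

One may take $\gamma_t=0$. The radius $\beta_r$ differs from the original one
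only in having $\log(8T/\delta)$ in place of $\log(2K/\delta)$.

%% ============================================================
\section{Conclusion}

The regret theorem of \citet{kh} follows from the linear growth of the path
variation in their model. The dependence of its drift constant on the
innovations is unavoidable. Any advantage of SPSC over other policies must
therefore be expressed by a different bound, such as
Proposition~\ref{prop:spsc}, where the rank controls the estimation term
$rT/\sqrt W$.

%% ============================================================
%% ============================================================
\appendix

\section{Limitations and extensions}

Because \eqref{eq:explicit} holds for every exploitation rule, it also covers
SPSC with an estimated variance or rank. We do not examine the change detector
or the experiments of \citet{kh}. Their Corollary~4.3 concerns $\Vin=0$, a
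regime that nondegenerate innovations within segments rule out with high
probability. For fixed $W$ its conclusion fails: inequality
\eqref{eq:lower} below gives linear regret when $w_t$ is a constant sign. We
do not know whether the factor $\kappa$ in the drift term of
Proposition~\ref{prop:spsc} is necessary.

\section{Comparison with prior work}
\label{app:comparison}

Table~\ref{tab:proofs} compares the two proofs of \eqref{eq:full}.

\begin{table}[!htbp]
\centering
\small
\caption{Ingredients of the proof of the regret theorem.}
\label{tab:proofs}
\begin{tabularx}{\linewidth}{lXl}
\toprule
& \citet{kh} & This paper\\
\midrule
Auxiliary statements & Twelve & Lemma~\ref{lem:drift}\\
Probability & Matrix Freedman, self-normalized bound & Markov's inequality\\
Linear algebra & Davis--Kahan, ridge regression in a changing basis & None\\
Further hypotheses & Projected potential, balance, exact centering & None\\
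\bottomrule
\end{tabularx}
\end{table}

Three steps in the proof of their Lemma~C.16 need repair. First, their
potential assumption contains a factor $n_k/W+1$, with $n_k=\ell_k-m_k$, which
is omitted when the assumption is applied. Restoring it produces
$rT/\sqrt W$. Second, the drift bias is bounded by appeal to the standard
window argument, whose gap was identified by \citet{zhao}. Their repair costs
a factor of order $\sqrt W$. Third, a self-normalized inequality is applied to
past actions projected on a later basis, and these projections are not
predictable. \citet{dasarathy} raise the same issue for another projected UCB
algorithm. Theorem~\ref{thm:regret} avoids all three steps, and
Proposition~\ref{prop:spsc} repairs them.

\section{Proofs}

The first two subsections prove the main theorem and use nothing from the
remaining three.

\subsection{The path variation is linear}
\label{app:drift}

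\begin{lemma}
\label{lem:drift}
With probability at least $1-\delta/2$,
\[
T\le K+\frac{4\nu^2}{\lmin^{3/2}}\,\Vin+q_0\log(2/\delta).
\]
\end{lemma}

\begin{proof}
Consider one of the $T-K$ rounds $t$ for which $t-1$ and $t$ lie in the same
segment $\cI_k$, and write $\E_t:=\E[\,\cdot\mid\cH_{t-1}]$. The first
coordinate of $w_t-w_{t-1}=(A_k-I)w_{t-1}+\eta_{t-1}$ is $b_t+\xi_t$, with
$b_t$ measurable in $\cH_{t-1}$. Let $Z_t:=\max\{\xi_t,0\}$ if $b_t\ge0$, and
$Z_t:=\max\{-\xi_t,0\}$ otherwise. Since $B_k^\star$ is an isometry,
\[
0\le Z_t\le|b_t+\xi_t|\le\|\theta_t-\theta_{t-1}\|.
\]
Put $v:=\E_t\xi_t^2\ge\lmin$. H\"older's inequality gives
$v\le(\E_t|\xi_t|)^{2/3}(\E_t\xi_t^4)^{1/3}$. Using $\E_t\xi_t=0$ and
\eqref{eq:moments}, we obtain
\[
\E_tZ_t=\tfrac12\E_t|\xi_t|\ge\frac{v^{3/2}}{2\nu^2}\ge av,
\qquad\text{where }a:=\frac{\sqrt{\lmin}}{2\nu^2}.
\]
Also $\E_tZ_t^2\le v$. As $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
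\[
\E_te^{-aZ_t}\le1-a^2v/2\le e^{-a^2\lmin/2}=e^{-1/q_0}.
\]
Successive conditioning yields $\E e^{-a\Vin}\le e^{-(T-K)/q_0}$. By Markov's
inequality, $(T-K)/q_0\le a\Vin+\log(2/\delta)$ with probability at least
$1-\delta/2$. Multiply by $q_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}
\label{app:main}

With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:drift}
holds and $\|\theta_t\|\le S_w$ for all $t$. Each probe then contributes at
most $A$ to the regret, and each other round at most $2R_\cA S_w$. Hence
$\Reg\le A\sum_km_k+2R_\cA S_wT$. Substituting the lemma's bound on $T$ gives
\eqref{eq:explicit}.

It remains to compare terms. By H\"older's inequality,
$\sum_km_k\le c_0K^{1/3}T^{2/3}+K$, and the stated tuning has
$Ac_0\le A^{1/3}B^{2/3}$. The drift term equals $(W_0/W)R_\cA W\Vin$, where
$W_0/W\le W_0\le32S_w^3/\lmin^{3/2}$. What is left is
\[
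(A+2R_\cA S_w)K+16R_\cA S_w\nu^4\lmin^{-2}\log(2/\delta).
\]
This is $\tilO(K^{2/3}T^{1/3}/\lmin^2)$, because $1\le K\le T$ and
$\lmin\le\nu^2\le4S_w^2$. (The original proof also absorbs $A$ into this
term.) This proves \eqref{eq:full}. The same estimates give \eqref{eq:main}
for fixed $K$, with either choice of $c_0$.\qed

\subsection{Proof of Theorem~\ref{thm:id}}
\label{app:id}

\paragraph{Mean.}
This is the moment calculation of \citet{kh}. A sphere probe satisfies
$\E[uu^\top]=I_d$ and
$\E[u_iu_ju_ku_l]=\frac d{d+2}(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}
+\delta_{il}\delta_{jk})$, and its odd moments vanish. So for a symmetric
matrix $M$ and a vector $g$,
\[
\E[(u^\top Mu)J(u)]=M,\qquad\E[(u^\top g)J(u)]=0,\qquad\E J(u)=I_d/d.
\]
Expanding the square gives
$\E[s_t\mid\cH_{t-1},u_t]=u_t^\top\widetilde M_tu_t+2u_t^\top g_t
+\sigma_\varepsilon^2-\widehat\sigma^2$. Under (ii), therefore,
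\begin{equation}
\E[G_t\mid\cH_{t-1}]=\widetilde M_t
+\frac{\sigma_\varepsilon^2-\widehat\sigma^2}{d}\,I_d.
\label{eq:mean}
\end{equation}
Under (i) the last term vanishes. Without (i), the $d-r$ smallest eigenvalues
of \eqref{eq:mean} equal $(\sigma_\varepsilon^2-\widehat\sigma^2)/d$, which
proves the final claim of Part~2.

\paragraph{Deviation.}
For $q>2$, real martingale differences $D_t\in L^q$ satisfy
\citep[Thm.~2.1]{rio}
\[
\Bigl\|\sum_tD_t\Bigr\|_{L^q}^2\le(q-1)\sum_t\|D_t\|_{L^q}^2.
\]
The inequality extends to matrices with the Frobenius norm. To see this, apply
it to $\langle N,D_t\rangle$ for one independent standard Gaussian matrix $N$,
and note that $\E|\langle N,D\rangle|^q$ is a fixed multiple of $\E\|D\|_F^q$.

Take $D_t=G_t-\widetilde M_t$. Since $\|J(u)\|_F^2=(d^2+3d)/4\le d^2$, its
$L^q$ norm is at most $2R_X$. Put
$\bar M:=m_k^{-1}\sum_{t\in\cT_k}\widetilde M_t$. By Markov's inequality, with
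probability at least $1-e^{-q}\ge1-\delta$,
\[
\zeta:=\|\widehat M_k-\bar M\|_F\le2eR_X\sqrt{\log(e/\delta)/m_k}.
\]

\paragraph{Subspace.}
We use the standard perturbation argument for a matrix of exact rank $r$. The
state recursion shows that $\bar M\succeq\lmin P_k^\star$ and
$\range(\bar M)=\range(B_k^\star)$. By Weyl's inequality, the last $d-r$
eigenvalues of $\widehat M_k$ lie in $[-\zeta,\zeta]$. Thus
$\|(I-\widehat P_k)\bar M\|_\op\le2\zeta$. The two projectors have equal rank,
so, with $\bar M^+$ the pseudoinverse,
\[
\|\widehat P_k-P_k^\star\|_\op=\|(I-\widehat P_k)P_k^\star\|_\op
=\|(I-\widehat P_k)\bar M\bar M^{+}\|_\op\le2\zeta/\lmin.
\]
Part~1 follows because $\log(e/\delta)\le\frac32\log(d/\delta)$ and
$4e\sqrt{3/2}<14$.

\paragraph{Necessity.}
The following examples realize the algebraic ambiguities noted by
\citet[App.~C.3]{kh}. Rounds are independent, so $A_k=0$.

\emph{Without (i).} Take independent $\theta\sim\mathcal N(0,aI_d/d)$ and
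$\varepsilon\sim\mathcal N(0,1-a)$. Given $u$, the reward is $\mathcal N(0,1)$
for every $a\in(0,1)$.

\emph{Without (ii).} Let $P$ be any rank-$r$ orthogonal projector and
$\theta\sim\mathcal N(0,P/d)$. Put $v:=u^\top Pu/d\le1$ and
$\varepsilon:=-\frac12u^\top\theta+\sqrt{1-v/4}\,N$, with $N$ an independent
standard normal variable. Given $u$, both $\varepsilon$ and $y$ are
$\mathcal N(0,1)$, whatever $P$ is. The coupling is $-Pu/(2d)$, which is
bounded but depends on $u$.

\emph{Without (iii).} Suppose all probes are orthogonal to a unit vector $z$,
and take independent Gaussian states and noise. Replacing $B^\star$ by
$(I-2zz^\top)B^\star$ changes no probe reward. It does change the subspace if
the first column of $B^\star$ is $(z+z')/\sqrt2$, for a unit vector
$z'\perp z$, and the other columns are orthogonal to $z$ and $z'$. Such a
matrix exists because $r<d$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}
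\label{app:lower}

Take $B^\star=e_1$, $\cA_t=\{e_1,-e_1\}$, independent standard normal noise,
and a state process in $[-1,1]$ independent of the noise and probes.
Conditions (i)--(iii) hold. The potential assumption
\citep[Assumption~C.2]{kh} asks that a sum of $n$ numbers in $[0,1]$ be at
most $C_{\rm pot}(n/W+1)L_1$. It holds with $C_{\rm pot}=W/L_1$, which does
not depend on $p$ or $T$.

Condition on the state path and all probe data. This fixes the basis $U$ in
every round. Write exploitation actions as $x_s=\chi_se_1$ with $\chi_s=\pm1$.
Each sign is chosen before its noise is drawn, so the variables
$\chi_s\varepsilon_s$ are conditionally i.i.d.\ standard normal. The two
actions receive equal bonuses. By \eqref{eq:index}, SPSC tosses a coin if
$U^\top e_1=0$ or $\cW_t$ is empty, and otherwise $\chi_t$ is the sign of
\[
\sum_{s\in\cW_t}\chi_sy_s=\sum_{s\in\cW_t}(w_s+\chi_s\varepsilon_s).
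\]
This sum is Gaussian, with variance $|\cW_t|\le W$ and mean at most $|\cW_t|$
in absolute value. Each action therefore has conditional probability at least
$\Phi(-\sqrt W)$. The wrong action costs $2|w_t|$, and probes have nonnegative
expected regret. Hence
\begin{equation}
\E\,\Reg\ge2\Phi(-\sqrt W)\sum_{t\notin\cT_1}\E|w_t|.
\label{eq:lower}
\end{equation}
Since $\Reg\le AT$ always and $\delta=1/T$, the assumed bound implies
$\E\,\Reg\le o(T)+C_\star\E\Vin$. Also $m_1=o(T)$. For a stationary state
process, dividing by $T$ and letting $T\to\infty$ gives
\begin{equation}
C_\star\ge2\Phi(-\sqrt W)\,\frac{\E|w_1|}{\E|w_2-w_1|}.
\label{eq:ratio}
\end{equation}

\emph{(a)} Let $w_t=p\sum_{j\ge0}(1-p)^j\omega_{t-j}$ for independent uniform
signs $\omega_t$. Then $w_t=(1-p)w_{t-1}+p\omega_t$, so $\lmin=p^2$,
$|w_t|\le1$ and $|w_2-w_1|\le2p$. Moreover $\E w_1^2=p/(2-p)\ge p/2$, and
$\E w_1^4\le3(\E w_1^2)^2$ as for any weighted sum of independent signs.
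H\"older's inequality gives $\E|w_1|\ge\sqrt{p/6}$. Apply \eqref{eq:ratio}.

\emph{(b)} Let $w_t$ be a stationary sign that flips with probability $p$ in
each round. The innovation $w_t-(1-2p)w_{t-1}$ is conditionally centered, has
conditional variance $\lmin=4p(1-p)$, and is at most $2$ in absolute value. We
may take $\nu^4=4\lmin$, so $W_0=16/\lmin\le8/p$. The ratio of expectations in
\eqref{eq:ratio} is $1/(2p)$.\qed

\subsection{Proof of Proposition~\ref{prop:spsc}}
\label{app:spsc}

We compare the learned basis with $B_k^\star$ deterministically, so that
concentration and potential bounds are needed only in fixed coordinates. We
use two facts from \citet[Thm.~1, Lems.~10--11]{abbasi}. Let $v_s\in\R^j$,
$\|v_s\|\le R_\cA$, be indexed by a fixed set of at most $W$ rounds, each
chosen before the corresponding noise. Let $H:=\lambda I+\sum_sv_sv_s^\top$
and $H_s:=\lambda I+\sum_{i<s}v_iv_i^\top$. Then
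\begin{equation}
\Bigl\|\sum_sv_s\varepsilon_s\Bigr\|_{H^{-1}}^2
\le\sigma_\varepsilon^2\Bigl(jL_j+2\log\frac1{\delta'}\Bigr),\qquad
\sum_s\min\{1,\|v_s\|_{H_s^{-1}}^2\}\le2jL_j,
\label{eq:aps}
\end{equation}
the first with probability at least $1-\delta'$ and the second always.

\paragraph{Good event.}
Apply the first bound to every window, with $\delta'=\delta/(8T)$, both for
$v_s=x_s$ and for $v_s=B_k^{\star\top}x_s$. Apply Theorem~\ref{thm:id} at
level $\delta/(4T)$ to every nonempty prefix of every $\cT_k$. With
probability at least $1-\delta$, all these bounds hold and
$\max_t\|w_t\|\le S_w$. Let
$\varepsilon_{k,t}:=\|UU^\top-P_k^\star\|_\op$ for the basis used in round
$t$. It is at most $1$, and is $\tilO(j^{-1/2})$ after $j$ probes of the
segment. By balance, its sum over the exploitation rounds of $\cI_k$ is
$\tilO(\ell_k/\sqrt{m_k})$.

\paragraph{Change of basis.}
Fix an exploitation round $t\in\cI_k$. Put $\Lambda:=\lambda I_d+X^\top X$, so
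that $\lambda I\preceq\Lambda\preceq\lambda\kappa^2I$. The matrix
$\Pi:=\Lambda^{1/2}U\widetilde V_t^{-1}U^\top\Lambda^{1/2}$ is the orthogonal
projector onto $\range(\Lambda^{1/2}U)$. Let $\Pi^\star$ be the orthogonal
projector onto $\range(\Lambda^{1/2}B_k^\star)$. For $v\in\range(B_k^\star)$,
\begin{equation}
\|(I-\Pi)\Lambda^{1/2}v\|\le\|\Lambda^{1/2}(I-UU^\top)v\|
\le\sqrt\lambda\,\kappa\,\varepsilon_{k,t}\|v\|.
\label{eq:basis}
\end{equation}
Since $\sqrt\lambda\|v\|\le\|\Lambda^{1/2}v\|$ and the ranks agree,
$\|\Pi-\Pi^\star\|_\op\le\kappa\varepsilon_{k,t}$.

\paragraph{One round.}
For $x\in\cA_t$ let $h_x:=\Lambda^{-1/2}x$, so
$\|h_x\|\le R_\cA/\sqrt\lambda$. Put
\[
n:=\Lambda^{-1/2}\Bigl(\sum_{s\in\cW_t}x_s\varepsilon_s-\lambda\theta_t\Bigr),
\qquad b:=\bigl(x_s^\top(\theta_s-\theta_t)\bigr)_{s\in\cW_t}.
\]
On the good event, $\|n\|\le\beta_d$ and $\|\Pi^\star n\|\le\beta_r\le\beta_d$.
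Also $\|b\|\le\sqrt WR_\cA V_{k,t}$, where $V_{k,t}$ is the variation of
$\theta$ over $\cI_k\cap[t-W,t]$. Expanding \eqref{eq:index},
\[
F_t(x)-x^\top\theta_t=-h_x^\top(I-\Pi)\Lambda^{1/2}\theta_t
+h_x^\top\Pi\Lambda^{-1/2}X^\top b+h_x^\top\Pi n+\beta_r\|\Pi h_x\|.
\]
The first term has absolute value at most
$\kappa R_\cA S_w\varepsilon_{k,t}$, by \eqref{eq:basis}. The second has
absolute value at most $\kappa R_\cA V_{k,t}$, because
$\|\Lambda^{-1/2}X^\top\|_\op\le1$. Replacing $\Pi$ by $\Pi^\star$ in the last
two terms changes their sum by at most
$2\kappa R_\cA\beta_d\varepsilon_{k,t}/\sqrt\lambda$, and the new sum lies in
$[0,2\beta_r\|\Pi^\star h_x\|]$. Therefore
\[
-\rho_t\le F_t(x)-x^\top\theta_t\le2\beta_r\|\Pi^\star h_x\|+\rho_t,\qquad
\rho_t:=\kappa R_\cA\Bigl[\Bigl(S_w+\frac{2\beta_d}{\sqrt\lambda}\Bigr)
\varepsilon_{k,t}+V_{k,t}\Bigr].
\]
As $x_t$ maximizes $F_t$ up to $R_\cA\gamma_t$, the regret of round $t$ is at
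most $2\beta_r\|\Pi^\star h_{x_t}\|+2\rho_t+R_\cA\gamma_t$.

\paragraph{Sum over rounds.}
Cut each segment into blocks of at most $W$ consecutive rounds, using at most
$T/W+K$ blocks in all. The window $\cW_t$ contains the earlier exploitation
rounds of the block of $t$, and
$\|\Pi^\star h_{x_t}\|
=\|B_k^{\star\top}x_t\|_{(B_k^{\star\top}\Lambda B_k^\star)^{-1}}$. The second
bound in \eqref{eq:aps}, applied to each block, and Cauchy--Schwarz give
\[
\sum_t\|\Pi^\star h_{x_t}\|
\le\sqrt{2\max\{1,R_\cA^2/\lambda\}\,rL_r\,T\,(T/W+K)}.
\]
Each increment of $\theta$ lies in at most $W$ windows, so the $V_{k,t}$ sum
to at most $W\Vin$. Combining these estimates with $\beta_r=\tilO(\sqrt r)$
and the bound on $\sum_t\varepsilon_{k,t}$, and adding $A$ for each probe,
proves the proposition.\qed

\end{document}
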